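# A Short Convergence Proof for Gradient Methods with Selection Technique for the Multiple-Sets Split Equality Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tian, Jiang and Shi proposed two gradient methods with a selection technique for the consistent multiple-sets split equality problem in real Hilbert spaces. Their main theorem concerns the anchored method. Unless it stops at a solution, this method converges strongly to the solution nearest to the anchor, provided that the anchor weights tend to zero and have divergent sum and the relaxation parameters stay in a compact subinterval of $(0,4)$. We give a short direct proof. It needs no preliminary boundedness argument, no subsequence of the iterates and no auxiliary lemma on real sequences. It rests on one descent inequality and on the fact that a convex residual has a positive minimum on a closed ball containing no solution. The proof also allows the relaxation parameters to approach $0$ or $4$ sufficiently slowly. Their weak convergence theorem follows from the same descent inequality.

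**Keywords:** multiple-sets split equality problem; selection technique; Halpern iteration; strong convergence

## 1. Introduction

Many inverse problems, including image reconstruction and the planning of radiation therapy, ask for points that satisfy convex constraints and are coupled by linear operators. Two standard models are the split feasibility problem [1,2] and the split equality problem [3]. This paper concerns a model with several constraints on each side.

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Given closed convex sets $C_1,\dots,C_r\subseteq H_1$ and $Q_1,\dots,Q_t\subseteq H_2$, the multiple-sets split equality problem is to

$$\text{find}\quad x\in\bigcap_{i=1}^r C_i,\quad y\in\bigcap_{j=1}^t Q_j\quad\text{with}\quad Ax=By. \tag{1}$$

Padding the shorter list with copies of the whole space, we may take $r=t$. Put $H=H_1\times H_2$, $S_i=C_i\times Q_i$ and $G(x,y)=Ax-By$. The solution set of (1) is then

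$$\Omega=\Big\{w\in\bigcap_{i=1}^t S_i:\ Gw=0\Big\},$$

and we assume throughout that $\Omega\neq\emptyset$. It is the zero set of the residual

$$\rho(w)=\Big(\max_{1\le i\le t}\operatorname{dist}(w,S_i)^2+\|Gw\|^2\Big)^{1/2}. \tag{2}$$

Following Yao, Postolache and Zhu [4], Tian, Jiang and Shi [5] select at each iterate a set that attains the maximum in (2). They then take a gradient step whose size is of Polyak type [6,7]. They prove weak convergence of this method [5, Theorem 1] and strong convergence of a version with a Halpern anchor [8] in [5, Theorem 2].

The difficulty in the second theorem is that the error need not decrease. The proof in [5] first bounds the iterates and shows by contradiction that an auxiliary upper limit is finite. It then extracts nested subsequences, locates their weak cluster points by demiclosedness, and applies a lemma on real sequences. Other proofs of theorems of this kind use Maingé's case distinction [9] or scalar lemmas that absorb it [10]; see [11,12] for general results.

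The shortest such proof known to us, and the closest to ours, is that of Khatibzadeh and Mohebbi [13, Theorem 2.3]. Like Saejung [14], they keep the negative term in the expansion (3) below. They then select subsequences along which the error almost fails to decrease, pass to a further convergent subsequence in the weak sense, and conclude with the lemma of [10]. The recent treatments of Barros et al. [15] in $\mathbb R^n$ and of Sulaver [16] in Hilbert spaces also rely on scalar lemmas whose hypotheses must be checked along subsequences.

We remove this part of the argument. We state the descent inequality with the residual evaluated *after* the gradient step, at a point $v_n$. With anchor $u$ and weight $\alpha_n$, the two negative terms in the error recursion then combine into

$$\alpha_n\|v_n-u\|^2+c_n\rho(v_n)^2 .$$

This is a penalty function for the problem of projecting $u$ onto $\Omega$, evaluated at a single point. It has a lower bound valid on all of $H$, so we need to know nothing about where $v_n$ lies. That bound is the classical argument for exterior penalty methods [17]; see [18] for the related use of vanishing terms in hierarchical minimization. Our contribution is to use it in place of the subsequence analysis.

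Section 2 records the elementary tools. Section 3 states the two algorithms and proves their convergence. Section 4 gives an exactly solvable example.

## 2. Preliminaries

We write $P_S$ for the metric projection onto a nonempty closed convex set $S\subseteq H$. For $a,b\in H$ and $\alpha\in[0,1]$, expanding the squares gives

$$\|\alpha a+(1-\alpha)b\|^2=\alpha\|a\|^2+(1-\alpha)\|b\|^2-\alpha(1-\alpha)\|a-b\|^2. \tag{3}$$

For $w\in H$ and $p\in S$, the function $s\mapsto\|w-P_Sw-s(p-P_Sw)\|^2$ attains its minimum over $[0,1]$ at $0$. Its derivative there is therefore nonnegative, that is,

$$\langle w-P_Sw,\ P_Sw-p\rangle\ge0. \tag{4}$$

Beyond the existence of projections, we quote only the following textbook facts.

**Lemma 1** ([19]). *Closed balls of $H$ are weakly compact and weakly sequentially compact. A continuous convex function $H\to\mathbb R$ is weakly lower semicontinuous, and hence attains its minimum on every nonempty closed ball.*

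Put $M=(1+\|G\|^2)^{1/2}$. The functions $\max_i\operatorname{dist}(w,S_i)$ and $\|Gw\|$ are nonnegative and convex, with Lipschitz constants $1$ and $\|G\|$. Hence **$\rho^2$ is convex and $\rho$ is $M$-Lipschitz**. In particular, $\Omega$ is closed and convex.

## 3. Main Results

Both algorithms of [5] use the following step. Given $w_n\in H$ and $\lambda_n\in(0,4)$, choose any index $i(n)$ that maximizes $\operatorname{dist}(w_n,S_i)$, and put

$$z_n=P_{S_{i(n)}}w_n,\qquad d_n=w_n-z_n+G^*Gw_n. \tag{5}$$

Thus $\rho(w_n)^2=\|w_n-z_n\|^2+\|Gw_n\|^2$. If $d_n\ne0$, put

$$\tau_n=\lambda_n\frac{\rho(w_n)^2}{2\|d_n\|^2},\qquad v_n=w_n-\tau_nd_n. \tag{6}$$

**Lemma 2.** *We have $d_n=0$ if and only if $w_n\in\Omega$. If $d_n\neq0$, then for every $p\in\Omega$,*

$$\|v_n-p\|^2+c_n\rho(v_n)^2\le\|w_n-p\|^2,\qquad\text{where}\quad c_n=\frac{\lambda_n(4-\lambda_n)}{36M^2}. \tag{7}$$

**Proof.** Let $p\in\Omega$. By (4), $Gp=0$ and the Cauchy–Schwarz inequality,

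$$\langle d_n,w_n-p\rangle\ge\rho(w_n)^2,\qquad \|d_n\|\le\|w_n-z_n\|+\|G\|\,\|Gw_n\|\le M\rho(w_n).$$

This proves the first assertion. Now let $d_n\ne0$ and $s=\rho(w_n)^2/\|d_n\|$. Then $\rho(w_n)\le Ms$ and $\|v_n-w_n\|=\lambda_ns/2\le2s$, so $\rho(v_n)\le3Ms$ by the Lipschitz property. Therefore

$$\begin{aligned}
\|v_n-p\|^2&\le\|w_n-p\|^2-2\tau_n\rho(w_n)^2+\tau_n^2\|d_n\|^2\\
&=\|w_n-p\|^2-\tfrac14\lambda_n(4-\lambda_n)s^2\\
&\le\|w_n-p\|^2-c_n\rho(v_n)^2. \qquad\square
\end{aligned}$$

Each algorithm below stops when $d_n=0$, and in that case it has found a solution. As in [5], the theorems concern runs that do not stop. We begin with the weakly convergent method, for which the proof is the usual argument of Opial [20].

> **Algorithm 1.** Choose $w_0\in H$. At step $n\ge0$, compute $d_n$ by (5) and stop if $d_n=0$. Otherwise compute $v_n$ by (6) and set
> $$w_{n+1}=v_n.$$

**Theorem 1.** *Let $\Omega\ne\emptyset$ and $0<\liminf_n\lambda_n\le\limsup_n\lambda_n<4$. Then every infinite sequence $\{w_n\}$ generated by Algorithm 1 converges weakly to a point of $\Omega$.*

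**Proof.** By (7), $\|w_n-p\|$ is nonincreasing, hence convergent, for each $p\in\Omega$. Since $\inf_nc_n>0$, (7) also gives $\rho(w_n)\to0$. By Lemma 1, the bounded sequence $\{w_n\}$ has weak cluster points, and they all lie in $\Omega$. If $p$ and $p'$ are two of them, then

$$2\langle w_n,p-p'\rangle=\|w_n-p'\|^2-\|w_n-p\|^2+\|p\|^2-\|p'\|^2$$

converges. Thus $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, so $p=p'$. A bounded sequence with only one weak cluster point converges weakly to it. $\square$

We turn to the anchored method and the main theorem. Its proof does not use Theorem 1.

> **Algorithm 2.** Choose $u,w_0\in H$ and $\{\alpha_n\}\subset(0,1)$. At step $n\ge0$, compute $d_n$ by (5) and stop if $d_n=0$. Otherwise compute $v_n$ by (6) and set
> $$w_{n+1}=\alpha_nu+(1-\alpha_n)v_n.$$

**Theorem 2.** *Let $\Omega\ne\emptyset$ and $\sum_n\alpha_n=\infty$. Suppose that $\alpha_n\to0$ and $0<\liminf_n\lambda_n\le\limsup_n\lambda_n<4$, or, more generally, that*

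$$\frac{\alpha_n}{\lambda_n(4-\lambda_n)}\to0. \tag{8}$$

*Then, for all $u,w_0\in H$, every infinite sequence $\{w_n\}$ generated by Algorithm 2 converges strongly to $z=P_\Omega u$.*

**Proof.** Put $D=\|u-z\|$ and $\theta_n=\|w_n-z\|^2$. By (3) with $a=u-z$ and $b=v_n-z$, followed by (7),

$$\theta_{n+1}\le(1-\alpha_n)\theta_n+\alpha_nD^2-(1-\alpha_n)\big[\alpha_n\|v_n-u\|^2+c_n\rho(v_n)^2\big]. \tag{9}$$

Fix $\varepsilon>0$. The closed ball $K=\{v:\|v-u\|^2\le D^2-\varepsilon\}$, which may be empty, does not meet $\Omega$. By Lemma 1, there is $\eta>0$ with $\rho^2\ge\eta$ on $K$. By (8), both $\alpha_n$ and $\alpha_n/c_n$ tend to $0$, so there is $N$ with $\alpha_nD^2\le\min\{\varepsilon,c_n\eta\}$ for all $n\ge N$. For these $n$,

$$\alpha_n\|v-u\|^2+c_n\rho(v)^2\ge\alpha_n(D^2-\varepsilon)\qquad\text{for every }v\in H, \tag{10}$$

because the first term alone suffices outside $K$ and the second alone suffices on $K$. Inserting (10) into (9) gives

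$$\theta_{n+1}\le(1-\alpha_n)\theta_n+\alpha_n\big[\alpha_nD^2+(1-\alpha_n)\varepsilon\big]\le(1-\alpha_n)\theta_n+2\varepsilon\alpha_n .$$

Subtracting $2\varepsilon$ and iterating, we obtain

$$\theta_{n+1}-2\varepsilon\le(\theta_N-2\varepsilon)\prod_{k=N}^n(1-\alpha_k)\qquad(n\ge N).$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. Hence $\limsup_n\theta_n\le2\varepsilon$ for every $\varepsilon>0$, and $w_n\to z$. $\square$

**Remark 1.** If Algorithm 2 stops, its output lies in $\Omega$ but need not equal $P_\Omega u$. One may instead put $v_n=w_n$ whenever $d_n=0$ and continue. Then (7) holds trivially at those steps, and the same proof gives $w_n\to P_\Omega u$ for every run.

**Remark 2.** Weak compactness enters the proof of Theorem 2 once, through the ball $K$, which does not depend on the iterates. In particular, $N$ depends neither on $w_0$ nor on how ties in the selection are broken. Conditions like (8), which compare the anchor weight with a vanishing relaxation parameter, appear for a different split iteration in [16, Theorem 4.1].

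## 4. Numerical Example

The following example can be computed exactly. It shows that the ratio in (8) cannot merely be assumed bounded; compare the scalar examples in [16, Proposition 5.5].

Take $H_1=H_2=H_3=\mathbb R$, $r=t=1$ and $C_1=Q_1=\mathbb R$, and let $A$ and $B$ be the identity. Then $\Omega$ is the diagonal of $\mathbb R^2$. Let $u=w_0=(1,-1)$, so that $P_\Omega u=0$, and let $\alpha_n=1/(n+2)$.

If $w_n=\xi_nu$ with $\xi_n\ne0$, then $d_n=2\xi_nu$, $\rho(w_n)^2=4\xi_n^2$ and $\tau_n=\lambda_n/4$. Algorithm 2 therefore reads

$$\xi_{n+1}=\frac1{n+2}+\frac{n+1}{n+2}\Big(1-\frac{\lambda_n}2\Big)\xi_n,\qquad\xi_0=1.$$

For $\lambda_n=2$ we get $w_n=u/(n+1)\to0$, in agreement with Theorem 2. For $\lambda_n=2/(n+1)$, the ratio in (8) tends to $1/8$, and induction gives $w_n=u/2\notin\Omega$ for all $n\ge1$.
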